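# Near-Optimal Rates for Quantized Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning at scale has to cope with clients that hold different data, compute at different speeds, and can send only short messages. Zakerinia, Talaei, Nadiradze and Alistarh proposed a model with all three features, in which the server polls $s$ of $n$ clients per round and never waits for them. Their algorithm, QuAFL, needs bounded data dissimilarity and $T=\Omega(n^3)$ rounds, and its rate contains a term of order $n^3/T$.

We give a new algorithm for this model. It needs no dissimilarity assumption and only $T=\widetilde\Omega(n/s)$ rounds. It reduces the $n^3/T$ term to $n/(sT)$ with $O(1)$ bits per coordinate. Under a mild condition on client progress, it reduces the coefficient of $1/T$ further, to $1+\sqrt n\log n/s$, although a typical reply is $n/s$ rounds old. Its leading term improves on the best known dependence on client speeds by a factor of up to order $n$ in running time. Under the same condition, a lower bound for all randomized protocols matches our rate up to one factor of $\log n$.

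## 1 INTRODUCTION

In federated learning (McMahan et al., 2017), a server trains a model on data that stays with $n$ clients. Large deployments face three difficulties at once. Local data distributions differ, some clients are much slower than others, and bandwidth is scarce.

Zakerinia et al. (2024) captured these difficulties in a single model. In every round the server polls $s$ random clients, which report at once whatever they have computed since their previous contact. Between two contacts, client $i$ evaluates at most $K$ stochastic gradients, and $H_i$ on average. Their main theorem states that, after $T\ge\Omega(n^3)$ rounds, QuAFL has average squared gradient norm

$$
O\left(\frac{\Delta+KLV}{\sqrt{sT}}+\frac{n^3K^2L^2V}{H_{\min}T}\right),
\qquad V=\frac1n\sum_{i=1}^n\frac{\sigma^2}{H_i^2}+\frac{KG^2}{H_{\min}^2},
\tag{1}
$$

using $O(d\log n+\log T)$ bits per contact. Here $d$ is the dimension, $L$ the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $G^2$ a bound on data dissimilarity. This leaves open which parts of (1) are forced by the model.

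**Contribution.** We propose Multiscale QuAFL (M-QuAFL). Suppose for now that $H_i\ge2$ and that the progress of client $i$ has second moment $O(H_i^2)$. Up to a start-up term, M-QuAFL then attains expected squared gradient norm

$$
O\left(\frac1n\sum_{i=1}^n\sqrt{\frac{L\Delta\sigma^2}{H_isT}}
+\frac1n\sum_{i=1}^n\left(\frac{nL^2\Delta^2\sigma^2}{H_is^2T^2}\right)^{1/3}
+\left(1+\frac{\sqrt n\log n}{s}\right)\frac{L\Delta}{T}\right)
\tag{2}
$$

on arbitrarily heterogeneous data. Theorem 3.1 covers every progress distribution. Theorem 3.2 shows that no protocol beats (2) by more than a factor $O(\log n)$, even with unlimited messages and arbitrary local steps. Proposition 3.3 carries the gain in the leading term over to the standard model with fixed computation times.

**Overview.** Two observations lead to (2). The first is that each client can have its own staleness. Slow clients should average over long windows, because the resulting bias depends only on the *mean* window length.

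The second is a birthday effect. Put $m=n/s$. In a window of $w\le m$ rounds, about $nw^2/m^2$ clients are polled twice, so they can receive a task and return it. Over $w$ steps of length $\eta$, each local gradient changes by at most $L\eta w$. Ignoring gradient noise, these clients estimate the average change with variance about

$$(L\eta w)^2\cdot\frac{m^2}{nw^2}=(L\eta)^2\frac{n}{s^2}.$$

This does not depend on $w$. Chaining such estimates over dyadic values of $w$ gives an effective delay of about $\sqrt n/s$.

**Related Work.** The closest follow-up to QuAFL is FAVANO (Leconte et al., 2023), which uses the same polling model with uncompressed messages. Its $1/T$ term is linear in $n$, and $G$ remains in its leading term. Koloskova et al. (2022) and Mishchenko et al. (2022) also assume bounded dissimilarity for heterogeneous data. Tables of stale gradients remove that assumption (Wang et al., 2024).

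The best known dependence on client speeds comes from the model in which client $i$ needs $\tau_i$ seconds per gradient. With $\bar\tau=\frac1n\sum_i\tau_i$, Malenia SGD (Tyurin and Richtárik, 2023) and Ringleader ASGD (Maranjyan and Richtárik, 2025) reach squared gradient norm $\varepsilon$ in time

$$
O\left(\frac{L\Delta}{\varepsilon}\Big(\tau_{\max}+\bar\tau\,\frac{\sigma^2}{n\varepsilon}\Big)\right).
\tag{3}
$$

Rescaled ASGD (Mahran et al., 2026) has the same leading term. Bound (3) is optimal when only the average function is smooth. For strongly convex problems, $\bar\tau$ is unavoidable even under similarity assumptions (Tyurin, 2026). *We show that in the non-convex case, with every local function $L$-smooth as in QuAFL, $\bar\tau$ can be replaced in the leading term by $(\frac1n\sum_i\sqrt{\tau_i})^2$.*

Without delays, the optimal complexity of finite sums grows as $\sqrt n$ (Fang et al., 2018; Peng et al., 2026). The lower bound of Peng et al. counts gradient evaluations, so it weakens as clients do more work per contact. Our $\sqrt n/s$ lower bound holds for every $K$. With delay $\tau$, Jiang et al. (2026) obtain the factor $\sqrt n+\min\{\tau,n-1\}$, which is linear in $n$ at the delays typical of polling. Attia et al. (2024) exploit unusually fresh gradients when all workers share one objective.

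We build on several known tools:

- Gradient differences come from SARAH (Nguyen et al., 2017), and their use with normalized steps from SPIDER (Fang et al., 2018). Nested and tree-shaped versions appear in Zhou et al. (2018) and Arora et al. (2023).
- Compressing against a control variate comes from DIANA (Mishchenko et al., 2019), and randomized rounding with Elias coding from QSGD (Alistarh et al., 2017).
- Our lower bound uses the function and random rotation of Carmon et al. (2020), a variant of the oracle of Arjevani et al. (2023), and the odd/even split of Arjevani and Shamir (2015).

To our knowledge, the speed-dependent windows, the use of repeated polls at all scales, and the matching count in the lower bound are new.

## 2 THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$. All nodes start from $x_0=0$. Client $i$ has an oracle $\widetilde g_i$ with $\mathbb E\,\widetilde g_i(x)=\nabla f_i(x)$, and every call uses a fresh independent sample.

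**System Model.** In round $t$ the server polls a uniformly random set $S_t$ of $s$ clients and exchanges one message in each direction with each of them. Neither message may depend on anything received in the same round.

If $i\in S_t$, then client $i$ has had time for $\mathcal H_{i,t}\in\{0,\dots,K\}$ oracle calls since its previous contact. The sets $S_t$ and the counts $\mathcal H_{i,t}$ are mutually independent, and $\mathcal H_{i,t}$ is distributed as a fixed variable $\mathcal H_i$. This is the abstraction used in the analyses of QuAFL and FAVANO. We write

$$m=n/s,\qquad H_i=\mathbb E\,\mathcal H_i,\qquad \kappa_i=\mathbb E[\mathcal H_i^2]/H_i^2\in[1,K/H_i].$$

Clients know the round number. Otherwise the server can send the time since the last contact, at an expected cost of $O(\log n)$ bits.

### 2.2 Algorithm Description

**Overview.** The algorithm has $T$ warm-up rounds, followed by main rounds numbered $1,\dots,T-1$. The server takes steps of fixed length $\eta$. Clients evaluate gradients at rounded copies $y_t$ of the server's models $x_t$. Client $i$ works on the dyadic *scales* $\mathcal W_i=\{w_i,2w_i,\dots,W_i\}$. All parameters are fixed at the end of this section.

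**Quantized Communication.** Let $Q_\gamma$ round each coordinate, randomly and without bias, to an adjacent multiple of $\gamma/\sqrt d$. Then $\mathbb E\,Q_\gamma(z)=z$ and $\|Q_\gamma(z)-z\|\le\gamma$. Let $y_t$ be a point of $(\eta\Lambda/\sqrt d)\mathbb Z^d$ nearest to $x_t$. Thus $y_0=0$ and

$$
\|y_t-x_t\|\le\eta\Lambda/2,\qquad \|y_t-y_u\|\le\eta(|t-u|+\Lambda).
\tag{4}
$$

**Jobs.** A *job* $(w,v)$ consists of a scale $w$ and a positive multiple $v$ of $2w$. Its *window* is the set of rounds in $(v,v+w]$. Let $v^-$ be the largest multiple of $4w$ strictly below $v$. Client $i$ maintains *anchors* $c_i(v)$, which estimate $\nabla f_i(y_v)$ at multiples $v$ of $2W_i$. For this client, one *sample* of job $(w,v)$ is

$$
\widetilde g_i(y_v)-\widetilde g_i(y_{v^-})\quad\text{if }w<W_i,
\qquad\quad
\widetilde g_i(y_v)-c_i(v-2W_i)\quad\text{if }w=W_i.
$$

The *target* $a_i(w,v)$ is the same expression with $\nabla f_i$ in place of $\widetilde g_i$.

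A client that is given a job draws samples until its next contact. It completes $M=\lfloor\mathcal H_{i,t}/2\rfloor$ samples in the first case, and $M=\mathcal H_{i,t}$ in the second. If that contact is still inside the window, it replies with

$$
Q_{\gamma_{i,w}}(Z),\qquad Z=\frac{\text{sum of the }M\text{ samples}}{\mathbb EM}.
$$

Otherwise it discards the work.

A *round trip* is a pair of consecutive contacts with one client. A window of length $w$ contains on average $r(w)=w/m-1+(1-1/m)^w$ round trips per client. At each contact, the server picks scale $w$ with probability $\pi_i(w)$. When a window closes, both sides can compute

$$
\widehat a_i(w,v)=\frac{\text{sum of client }i\text{'s replies to }(w,v)}{\pi_i(w)\,r(w)},
\qquad c_i(v)=c_i(v-2W_i)+\widehat a_i(W_i,v).
$$

**Gradient Estimator.** Put $v_w(t)=\max\{0,\,2w(\lfloor t/(2w)\rfloor-1)\}$ and $\widehat a_i(w,0)=0$. The server uses

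$$
g_t=\frac1n\sum_{i=1}^n\Big[c_i\big(v_{W_i}(t)\big)+\sum_{w\in\mathcal W_i,\ w<W_i}\widehat a_i\big(w,v_w(t)\big)\Big].
\tag{5}
$$

All jobs in (5) have closed before round $t$.

> **Algorithm 1 (M-QuAFL).**
>
> 1. *Warm-up, $T$ rounds.* Client $i$ evaluates $b_i=\lceil TH_i/(2m)\rceil$ stochastic gradients at $0$, over as many contacts as it needs. It then sends $c_i(0)=Q_{\sqrt{\mathcal E}}(\text{their mean})$. If some client has not reported by the end, the server outputs $0$.
> 2. *Contacts.* In main round $t$, the server sends $y_t$ to each $i\in S_t$ and independently draws a scale $w$ from $\pi_i$. If $t$ lies in the window of a job $(w,v)$, it assigns this job and sends its query points. Otherwise it assigns nothing.
> 3. *Updates.* For $t=0,\dots,T-1$, after round $t$, set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, or $x_{t+1}=x_t$ if $g_t=0$. Round $0$ is the last warm-up round.
> 4. *Output.* Return $\widehat x=x_t$, with $t$ uniform among the $\lceil T/2\rceil$ indices of smallest $\|g_t\|$.

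**Parameters.** Call client $i$ *pairable* if $\mathbb E\lfloor\mathcal H_i/2\rfloor\ge H_i/4$. This holds whenever $H_i\ge2$. Fix any set $\mathcal P$ of pairable clients, possibly empty, and define

$$
\alpha_i=\sqrt{\frac{L\Delta\sigma^2}{H_isT}},\qquad
\beta_i=\left(\frac{nL^2\Delta^2\sigma^2}{H_is^2T^2}\right)^{1/3},\qquad
\Gamma=1+\frac{\ln(2n)}{s}\Big(\sum_{i\in\mathcal P}\kappa_i^2\Big)^{1/2}+\frac1s\sum_{i\notin\mathcal P}\kappa_i .
$$

The target error, effective delay and step length are

$$
\mathcal E=\frac1n\sum_{i=1}^n(\alpha_i+\beta_i)+\frac{\Gamma L\Delta}{T},\qquad
\Lambda=\frac{T\mathcal E}{L\Delta},\qquad \eta=\frac{\Delta}{T\sqrt{\mathcal E}} .
$$

Thus $\Lambda\ge\Gamma\ge1$ and $L\eta\Lambda=\sqrt{\mathcal E}$.

Let $\lceil z\rceil_2$ be the least power of two that is at least $z$, and let $\zeta_i=2\Lambda+T(\alpha_i+\beta_i)/(L\Delta)$. Set

$$
W_i=\lceil\max\{\zeta_i,512m\kappa_i\}\rceil_2,\qquad
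w_i=\begin{cases}\lceil\zeta_i\rceil_2,&i\in\mathcal P,\\ W_i,&i\notin\mathcal P,\end{cases}\qquad
\gamma_{i,w}^2=\kappa_i(L\eta w)^2+\frac{\sigma^2}{H_i}.
$$

Finally, with $J_i=\log_2(W_i/w_i)$, set

$$\pi_i(W_i)=\frac12,\qquad \pi_i(w)=\frac1{4J_i}+\frac1{16}\sqrt{\frac{w_i}{w}}\quad\text{for } w<W_i.$$

These sum to less than one. With the remaining probability, no job is assigned.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analytical Assumptions

1. **Bounded gap:** $f(0)-\inf f\le\Delta$ for some $\Delta>0$.
2. **Smoothness:** every $\nabla f_i$ is $L$-Lipschitz.
3. **Bounded variance:** $\mathbb E\|\widetilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
4. **Positive progress:** $H_i>0$ for all $i$.

These are the assumptions of Zakerinia et al., without their dissimilarity condition $\frac1n\sum_i\|\nabla f_i\|^2\le G^2+B^2\|\nabla f\|^2$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

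### 3.2 Main Results

**Theorem 3.1 (Upper bound).** *Suppose Assumptions 1–4 hold and $T\ge8\frac ns(\max_i\kappa_i)\ln(nT)$. For any set $\mathcal P$ of pairable clients, Algorithm 1 runs for at most $2T$ rounds and satisfies*

$$
\mathbb E\|\nabla f(\widehat x)\|^2\lesssim
\frac1n\sum_{i=1}^n(\alpha_i+\beta_i)+\frac{\Gamma L\Delta}{T}+\frac1n\sum_{i=1}^n\frac{\sigma^2}{H_isT}.
$$

*Client $i$ sends at most one warm-up vector, of expected length $O\big(d\log(2+T(\|\nabla f_i(0)\|^2+\sigma^2)/(L\Delta))\big)$. All other communication, in both directions, has expected total length*

$$
O\left(sTd\,\log\Big(2+\frac{\sum_i\kappa_i}{s\Lambda}\Big)\right).
$$

*The last logarithm is always $O(\log n)$, and it is $O(1)$ if $\mathcal P=\emptyset$.*

The lower bound allows more powerful protocols. They may be randomized, choose their oracle queries adaptively, and exchange any number of real-valued messages during a round. Only the polling schedule and the number of oracle calls between contacts are restricted.

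**Theorem 3.2 (Lower bound).** *Fix $L,\Delta>0$, $\sigma\ge0$, and any progress distributions with $0<H_1\le\dots\le H_n$. Let $T\ge\max\{n/s,\ \sigma^2/(sH_1L\Delta)\}$, and let $d$ be sufficiently large. For every $T$-round protocol there is an instance satisfying Assumptions 1–3 on which the server's output obeys*

$$
\mathbb E\|\nabla f(\widehat x)\|^2\gtrsim
\max_{1\le k\le n}\frac kn(\alpha_k+\beta_k)+\Big(1+\frac{\sqrt n}{s}\Big)\frac{L\Delta}{T}.
$$

*The instance also satisfies the dissimilarity condition with $B=1$ and $G^2\lesssim L\Delta$.*

**Discussion.** First take arbitrary progress distributions and $\mathcal P=\emptyset$. Since $\beta_i^3=\alpha_i^2\cdot nL\Delta/(sT)$, we have $\beta_i\le\alpha_i+nL\Delta/(sT)$. Using $\kappa_i\le K/H_i$, Theorem 3.1 gives

$$
\mathbb E\|\nabla f(\widehat x)\|^2\lesssim\frac1n\sum_{i=1}^n\left(\sqrt{\frac{L\Delta\sigma^2}{H_isT}}+\frac{nKL\Delta+\sigma^2}{H_isT}\right).
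$$

By the AM–GM inequality, $2\alpha_i\le(\Delta+KL\sigma^2/H_i^2)/\sqrt{sT}$. So our leading term is at most that of (1), even when $G=0$. The table compares the other quantities, treating $K/H_{\min}$ as a constant.

| | QuAFL | M-QuAFL, any progress | M-QuAFL, all $H_i\ge2$ |
|---|---|---|---|
| Dissimilarity bound | required | none | none |
| Rounds required | $\Omega(n^3)$ | $\widetilde\Omega(n/s)$ | $\widetilde\Omega(n/s)$ |
| Coefficient of $1/T$ | $n^3$ | $n/s$ | $1+\sqrt n\log n/s$ |
| Bits per contact, apart from the warm-up vector | $d\log n+\log T$ | $d$ | $d\log n$ |

In the last column the rate also contains the terms $\beta_i$, which Theorem 3.2 shows cannot be removed.

Next suppose that $H_i\ge2$ and $\kappa_i=O(1)$ for all $i$, and let $\mathcal P$ contain all clients. This covers fixed or uniformly distributed step counts with arbitrarily different means. It also covers the regime $H_i=\Theta(K)$ discussed by Zakerinia et al. In the range of Theorem 3.2,

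$$\frac{\sigma^2}{H_isT}=\frac{\alpha_i^2}{L\Delta}\le\alpha_i,$$

so Theorem 3.1 reduces to (2). Moreover,

$$
\frac1n\sum_{k}(\alpha_k+\beta_k)=\sum_k\frac1k\cdot\frac kn(\alpha_k+\beta_k)\le(1+\ln n)\max_k\frac kn(\alpha_k+\beta_k).
$$

Hence, whenever both theorems apply, **(2) is the minimax rate up to a factor $O(\log n)$**. If the speeds take a bounded number of values, such as fast and slow, each group contributes at most the maximum on the right. The first two terms of (2) are then optimal up to constants.

**Fixed Computation Times.** The gain in the leading term does not depend on polling. We can compare with (3) in its own model.

**Proposition 3.3.** *Suppose client $i$ needs $\tau_i$ seconds per oracle call and communication is instantaneous. Let $\tau_*=(\frac1n\sum_i\sqrt{\tau_i})^2$. Under Assumptions 1–3, one can reach $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon$ in time*

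$$
O\left(\frac{L\Delta}{\varepsilon}\Big(\bar\tau+\tau_*\frac{\sigma^2}{n\varepsilon}\Big)+\tau_{\max}+\bar\tau\frac{\sigma^2}{n\varepsilon}\right).
$$

Since $\tau_*\le\bar\tau\le\tau_{\max}$, this is never worse than (3) for $\varepsilon\le L\Delta$. If one client has $\tau_i=n^2$ and the others have $\tau_i=1$, then $\tau_*\le4$ while $\bar\tau\ge n$.

### 3.3 Overview of the Analysis

The upper bound rests on four lemmas, proved in the Appendix. The first counts round trips.

**Lemma 3.4.** *Let $R_i$ be the number of round trips of client $i$ inside a window of length $w\ge2$. For any fixed vectors $a_i$,*

$$
\frac1{r(w)}\le4\Big(\frac mw+\frac{m^2}{w^2}\Big),\qquad
\mathbb E\Big\|\sum_i\Big(\frac{R_i}{r(w)}-1\Big)a_i\Big\|^2\le\frac4{r(w)}\sum_i\|a_i\|^2 .
$$

In the next two lemmas we condition on a successful warm-up. Let $\mathcal F_v$ denote the history up to round $v$. Each job is unbiased, and the variance bounds of different clients add up.

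**Lemma 3.5.** *Fix a job $(w,v)$ and a set $I$ of clients with $w\in\mathcal W_i$. Then $X=\sum_{i\in I}(\widehat a_i(w,v)-a_i(w,v))$ satisfies*

$$
\mathbb E[X\mid\mathcal F_v]=0,\qquad \mathbb E\|X\|^2\lesssim\sum_{i\in I}\frac{\gamma_{i,w}^2}{\pi_i(w)r(w)} .
$$

The jobs in (5) have disjoint windows, so errors at different scales are orthogonal. Their targets telescope. This gives the main estimate.

**Lemma 3.6.** *For $0\le t<T$,*

$$\mathbb E\|g_t-\nabla f(x_t)\|^2\lesssim\mathcal E+\frac1n\sum_i\frac{\sigma^2}{H_isT}.$$

The last lemma turns estimation error into stationarity.

**Lemma 3.7.** *For any estimates $g_t$, steps 3 and 4 of Algorithm 1 ensure*

$$
\mathbb E\|\nabla f(\widehat x)\|^2\le16\Big(\frac{\Delta}{\eta T}+\frac{L\eta}2\Big)^2+20\max_{t<T}\mathbb E\|g_t-\nabla f(x_t)\|^2 .
$$

**Final argument.** We have $\Delta/(\eta T)=\sqrt{\mathcal E}$ and $L\eta\le\sqrt{\mathcal E}$. Lemmas 3.6 and 3.7 therefore give the rate in Theorem 3.1 after a successful warm-up. The warm-up fails with probability at most $1/T$ (Appendix A.1). Since $\|\nabla f(0)\|^2\le2L\Delta$, failure adds at most $2L\Delta/T\le2\mathcal E$. Appendix A.4 counts the bits.

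**The lower bound.** We give the odd links of a hard chain function to the $k$ slowest clients, and the even links to the others. Each odd link then needs its own round trip with a successful oracle call. Short trips of this kind are rare, and few long ones fit into $T$ rounds. Appendix B gives the proof.

## 4 CONCLUSION AND LIMITATIONS

We have improved the main guarantee of QuAFL under weaker assumptions. When $H_i\ge2$ and $\kappa_i=O(1)$, we have determined the optimal rate of its model up to one logarithm.

Our guarantees concern a new algorithm, and say nothing about the tightness of (1) for QuAFL itself. M-QuAFL needs $L$, $\Delta$, $\sigma$ and moments of the progress distributions. It stores past models at the server, and we have not tested it experimentally.

The $\sqrt n/s$ upper bound uses the model's convention that progress is independent of the time between contacts. Proposition 3.3 does not use this convention. The optimal rate when progress depends on elapsed time remains open, as do the logarithmic gap and the optimal $1/T$ term for $K=1$ or large $\kappa_i$.

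## A The Complete Analysis

### A.1 Notation and Warm-up

Formally, $\mathcal F_t$ is generated by the polling sets, progress counts and scale draws of rounds up to $t$, together with the oracle and rounding randomness behind the replies of those rounds.

During the warm-up, client $i$ has time for $N_i=\sum_t\mathbf 1\{i\in S_t\}\mathcal H_{i,t}$ calls. The $T$ summands are independent and nonnegative, with mean $H_i/m$ and second moment $\kappa_iH_i^2/m$. For independent nonnegative $X_t$ and $u>0$, Maurer (2003) gives

$$\Pr\Big[\sum_t(\mathbb EX_t-X_t)\ge u\Big]\le\exp\Big(-\frac{u^2}{2\sum_t\mathbb EX_t^2}\Big).$$

Taking $u=TH_i/(2m)$ yields $\Pr[N_i<b_i]\le e^{-T/(8m\kappa_i)}\le1/(nT)$. So the warm-up fails with probability at most $1/T$.

From now on we condition on success. This event depends only on the polling sets and progress counts of the warm-up. The errors $c_i(0)-\nabla f_i(0)$ therefore remain independent and centered, with

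$$
\mathbb E\|c_i(0)-\nabla f_i(0)\|^2\le\frac{2m\sigma^2}{H_iT}+\mathcal E .
\tag{6}
$$

### A.2 Properties of Jobs

**Proof of Lemma 3.4.** If client $i$ is polled $P_i$ times in the window, then $R_i=\max\{P_i-1,0\}$. Let $\chi_0=0$ and $\chi_j=1-(1-1/m)^j$. A round trip ends at position $j+1$ of the window with probability $\chi_j/m$. The sequence $\chi_j$ is concave, and $\chi_j\ge1-e^{-j/m}\ge j/(j+m)$. Hence

$$
r:=r(w)=\frac1m\sum_{j=0}^{w-1}\chi_j\ge\frac{w\chi_{w-1}}{2m}\ge\frac{w^2}{4m(w+m)},
$$

which is the first claim.

Changing whether $i$ is polled in one round changes $R_i$ by one if $i$ is polled elsewhere in the window, and by zero otherwise. The Efron–Stein inequality gives $\operatorname{Var}R_i\le w\chi_{w-1}/m\le2r$.

By symmetry, all pairs $i\ne j$ have the same covariance $c=\operatorname{Cov}(R_i,R_j)$. We claim that $c\le0$. If $s=n$, then $c=0$. Otherwise, given $P_i=k$, the count $P_j$ is a sum of independent Bernoulli variables, $k$ with mean $\frac{s-1}{n-1}$ and $w-k$ with mean $\frac s{n-1}$. So $\mathbb E[R_j\mid P_i]$ is nonincreasing in $P_i$, while $R_i$ is nondecreasing in $P_i$. This proves the claim.

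Since also $|c|\le\operatorname{Var}R_1$,

$$
\mathbb E\Big\|\sum_i(R_i-r)a_i\Big\|^2=(\operatorname{Var}R_1-c)\sum_i\|a_i\|^2+c\Big\|\sum_ia_i\Big\|^2\le4r\sum_i\|a_i\|^2.\qquad\square
$$

**Proof of Lemma 3.5.** We drop the arguments $w$ and $v$. The query points, the anchor $c_i(v-2W_i)$ when it is used, and the target $a_i$ are $\mathcal F_v$-measurable.

*One reply.* A sample has conditional mean $a_i$ and variance at most $2\sigma^2$. Only pairable clients receive difference jobs. So for both kinds of job, $\mathbb EM\ge H_i/4$ and $\mathbb E[M^2]\le4\kappa_i(\mathbb EM)^2$. Therefore

$$
\mathbb E[Z\mid\mathcal F_v]=a_i,\qquad
\mathbb E[\|Z\|^2\mid\mathcal F_v]\le4\kappa_i\|a_i\|^2+\frac{8\sigma^2}{H_i}\le4\kappa_i\|a_i\|^2+8\gamma_i^2 .
\tag{7}
$$

*One job.* Let $Y_{i,k}$ be the reply on client $i$'s $k$-th round trip in the window if that trip was assigned this job, and zero otherwise. Condition on $\mathcal F_v$ and on the polling sets of the window. Each trip has its own scale draw, progress count, samples and rounding. So the $Y_{i,k}$ are independent, with mean $\pi_ia_i$ and second moment at most $\pi_i(4\kappa_i\|a_i\|^2+9\gamma_i^2)$. Write

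$$
X=\sum_{i\in I}\frac1{\pi_ir}\sum_{k=1}^{R_i}(Y_{i,k}-\pi_ia_i)+\sum_{i\in I}\Big(\frac{R_i}r-1\Big)a_i .
$$

Under this conditioning, the first sum is centered and the second is fixed. Now average over the polling sets. Since $\mathbb ER_i=r$, we get $\mathbb E[X\mid\mathcal F_v]=0$. Lemma 3.4 and $\pi_i\le1\le\kappa_i$ give

$$
\mathbb E\|X\|^2\le\sum_{i\in I}\frac{8\kappa_i\mathbb E\|a_i\|^2+9\gamma_i^2}{\pi_ir}.
\tag{8}
$$

*Size of the targets.* It remains to show that every job satisfies

$$
\kappa_i\,\mathbb E\|a_i(w,v)\|^2\le38\gamma_{i,w}^2 .
\tag{9}
$$

If $w<W_i$, then $v-v^-\le4w$ and $\Lambda\le w$. By (4), $\|a_i\|\le5L\eta w$, which gives (9).

Now let $w=W_i=W$ and $\gamma=\gamma_{i,W}$. Put $e_j=\kappa_i\mathbb E\|c_i(2jW)-\nabla f_i(y_{2jW})\|^2$. From (6), $T\ge m\kappa_i$ and $\mathcal E\le(L\eta W)^2$, we get $e_0\le2\gamma^2$. By (4), consecutive anchor points are at most $3\eta W$ apart, so

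$$
\kappa_i\mathbb E\|a_i(W,2jW)\|^2\le2e_{j-1}+18\gamma^2 .
$$

Next, $c_i(2jW)-\nabla f_i(y_{2jW})=\widehat a_i(W,2jW)-a_i(W,2jW)$. Also, by Lemma 3.4,

$$\frac{\kappa_i}{\pi_i(W)r(W)}\le\frac{16m\kappa_i}{W}\le\frac1{32}.$$

Applying (8) with $I=\{i\}$ gives $e_j\le(16e_{j-1}+153\gamma^2)/32$. By induction $e_j\le10\gamma^2$ for all $j$, and (9) follows. $\square$

### A.3 Upper Bounding the Estimation Error

**Proof of Lemma 3.6.** We first record two facts about the scales. Since $\frac1n\sum_i\zeta_i\le3\Lambda$,

$$
\frac1n\sum_iw_i\le6\Lambda+\frac{1024}s\sum_{i\notin\mathcal P}\kappa_i\lesssim\Lambda .
\tag{10}
$$

If $W_i>w_i$, then $i\in\mathcal P$ and $w_i\ge2\Gamma\ge2\kappa_i/s$. In that case

$$
W_i\le1024m\kappa_i,\qquad 1\le J_i\le\log_2(512n).
\tag{11}
$$

*Decomposition.* Write $v_w=v_w(t)$, so that $0\le t-v_w<4w$. If $v_w=0$, then $v_{2w}=0$. If $v_w>0$, then $v_{2w}$ equals $v_w-2w$ when $\lfloor t/(2w)\rfloor$ is even, and $v_w-4w$ when it is odd. In both cases $v_{2w}$ is the point $v^-$ of job $(w,v_w)$. The targets in (5) therefore telescope:

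$$
g_t-\nabla f(x_t)=\frac1n\sum_i\big(\nabla f_i(y_{v_{w_i}})-\nabla f_i(x_t)\big)+\frac1n\Big(X_0+\sum_{w:\,v_w>0}X_w\Big),
$$

where

$$
X_0=\sum_{i:\,v_{W_i}=0}\big(c_i(0)-\nabla f_i(0)\big),\qquad
X_w=\sum_{i:\,w\in\mathcal W_i}\big(\widehat a_i(w,v_w)-a_i(w,v_w)\big).
$$

*Staleness.* By (4) and (10), the first term has norm at most

$$\frac{L\eta}n\sum_i(4w_i+\Lambda)\lesssim L\eta\Lambda=\sqrt{\mathcal E}.$$

*Orthogonality.* If $v_w>0$, then $v_{2w}+2w\le v_w$. Thus $X_0$ and all $X_{w'}$ with $w'>w$ are $\mathcal F_{v_w}$-measurable. By Lemma 3.5 they are orthogonal to $X_w$ in expectation. Together with (6), this gives

$$
\mathbb E\|g_t-\nabla f(x_t)\|^2\lesssim\mathcal E+\frac1n\sum_i\frac{\sigma^2}{H_isT}
+\frac1{n^2}\sum_i\sum_{w\in\mathcal W_i}\frac{\sigma^2/H_i+\kappa_i(L\eta w)^2}{\pi_i(w)r(w)} .
\tag{12}
$$

We bound the two parts of the double sum using Lemma 3.4.

*Gradient noise.* For every $w\in\mathcal W_i$ we have $\pi_i(w)\ge\frac1{16}\sqrt{w_i/w}$. Summing two geometric series,

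$$
\sum_{w\in\mathcal W_i}\frac{\sigma^2/H_i}{\pi_i(w)r(w)}\lesssim\frac{\sigma^2}{H_i}\Big(\frac m{w_i}+\frac{m^2}{w_i^2}\Big)\le n(\alpha_i+\beta_i).
$$

The last step uses $w_i\ge T\alpha_i/(L\Delta)$ in the first summand and $w_i\ge T\beta_i/(L\Delta)$ in the second. This part contributes $O(\mathcal E)$ to (12).

*Gradient drift.* For client $i$, the remaining part is at most

$$4L^2\eta^2\kappa_i\sum_{w\in\mathcal W_i}\frac{mw+m^2}{\pi_i(w)}.$$

If $W_i=w_i$, there is a single scale and $m\kappa_i\le w_i$, so this is $O(L^2\eta^2w_i^2)$. Otherwise there are $J_i+1$ scales, each with $\pi_i(w)\ge1/(4J_i)$. By (11), the expression is then $O(L^2\eta^2m^2\kappa_i^2\ln^2(2n))$. The total contribution to (12) is at most a constant times

$$
L^2\eta^2\left[\Big(\frac1n\sum_iw_i\Big)^2+\frac{\ln^2(2n)}{s^2}\sum_{i\in\mathcal P}\kappa_i^2\right]\lesssim(L\eta\Lambda)^2=\mathcal E.\qquad\square
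$$

### A.4 Convergence and Communication

**Proof of Lemma 3.7.** Let $\delta_t=\|g_t-\nabla f(x_t)\|$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\eta\|g_t\|+\eta\delta_t+L\eta^2/2,$$

also when $g_t=0$. Summing over $t$,

$$
\frac1T\sum_t\|g_t\|\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac1T\sum_t\delta_t .
$$

At each of the $\lceil T/2\rceil$ selected indices, $\|g_t\|$ is at most twice the left side. We also have $\|\nabla f(x_t)\|^2\le2\|g_t\|^2+2\delta_t^2$. So the mean of $\|\nabla f(x_t)\|^2$ over the selected indices is at most

$$
16\Big(\frac\Delta{\eta T}+\frac{L\eta}2\Big)^2+16\Big(\frac1T\sum_t\delta_t\Big)^2+\frac4T\sum_t\delta_t^2 .
$$

Apply Jensen's inequality and take expectations. $\square$

**Proof of the communication bound in Theorem 3.1.** Elias coding represents an integer $k$ with $O(\log(2+|k|))$ bits. By concavity, a vector $z\in(\gamma/\sqrt d)\mathbb Z^d$ costs $O(d\log(2+\|z\|/\gamma))$ bits. We combine this with Jensen's inequality for each type of message.

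*Warm-up.* The mean that client $i$ quantizes has second moment at most $\|\nabla f_i(0)\|^2+\sigma^2$, and $\mathcal E\ge L\Delta/T$. This gives the stated length. Messages with no content cost one bit.

*Replies.* Whether a reply to $(w,v)$ is sent depends only on polling sets and scale draws after round $v$. Given that it is sent, (7) and (9) yield $\mathbb E\|Z\|^2\le160\gamma_{i,w}^2$. Its expected length is therefore $O(d)$.

*Server messages.* Let $u$ be the previous main-round contact of client $i$, or $u=0$ if there is none. The server encodes the scale index and the grid vectors $y_t-y_u$, $y_t-y_v$ and $y_t-y_{v^-}$. Since $t-v^-\le5W_i$, inequality (4) bounds the cost by $O(d\log(2+(t-u+W_i)/\Lambda))$.

Polled clients are uniform, and $\mathbb E[t-u\mid i\in S_t]\le m\le\frac1s\sum_i\kappa_i$. By (10) and (11), $\frac1n\sum_iW_i\lesssim\Lambda+\frac1s\sum_i\kappa_i$. This gives the claimed total.

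Finally, $\frac1s\sum_i\kappa_i\le\sqrt n\,\Gamma\le\sqrt n\,\Lambda$ by Cauchy–Schwarz. If $\mathcal P=\emptyset$, the same sum is at most $\Lambda$. $\square$

### A.5 Fixed Computation Times

**Proof of Proposition 3.3.** Let $N=\sigma^2/(n\varepsilon)$, and define the batch sizes

$$b_i^0=1+\lfloor N\bar\tau/\tau_i\rfloor,\qquad b_i=1+\lfloor N\sqrt{\tau_*/\tau_i}\rfloor.$$

Each client first delivers the mean of $b_i^0$ gradients at $0$. This takes at most $\tau_{\max}+N\bar\tau$ seconds, after which we restart the clock.

Client $i$ then repeats a cycle of length $w_i=b_i\tau_i$. It reads the current model, evaluates $b_i$ gradients there, and delivers their mean. The average cycle length satisfies $\bar w\le\bar\tau+N\tau_*$.

Put $T=\lceil L\Delta/\varepsilon\rceil$ and $\eta=\sqrt\varepsilon/L$. At time $t\bar w$, for $0\le t<T$, the server lets $g_t$ be the average of the clients' latest deliveries. It follows steps 3 and 4 of Algorithm 1.

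Client $i$'s entry in $g_t$ was evaluated at a model at most $2w_i/\bar w+1$ steps old. Averaging over $i$, staleness contributes at most $3L\eta=3\sqrt\varepsilon$ to the error.

The schedule is deterministic. Order the batches by delivery time, breaking ties arbitrarily. The noise of each batch is centered given all earlier batches, since those determine its query point. The noise in $g_t$ thus has second moment at most

$$\frac{\sigma^2}{n^2}\sum_i\Big(\frac1{b_i^0}+\frac1{b_i}\Big)\le2\varepsilon.$$

So $\mathbb E\|g_t-\nabla f(x_t)\|^2\le22\varepsilon$, and Lemma 3.7 gives error $O(\varepsilon)$. The total time is at most $\tau_{\max}+N\bar\tau+\bar wL\Delta/\varepsilon$. Rescaling $\varepsilon$ by a constant finishes the proof. $\square$

## B The Lower Bound

Fix $1\le k\le n/2$, put $\theta=k/n$, and call clients $1,\dots,k$ *slow*. The chain length $D\ge1$ is chosen at the end.

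### B.1 The Hard Instance

Let $\Psi(z)=0$ for $z\le\frac12$, and $\Psi(z)=\exp(1-(2z-1)^{-2})$ otherwise. Let $\Phi(z)=\sqrt e\int_{-\infty}^ze^{-t^2/2}dt$. For $z\in\mathbb R^D$, with the convention $z_0=1$, define the *links* and their sum:

$$
\varphi_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j),\qquad F=\sum_{j=1}^D\varphi_j .
$$

**Lemma B.1 (Carmon et al., 2020, Lemmas 1–3).** *The functions $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives. We have $F(0)-\inf F\le12D$ and $\|\nabla F\|\le23\sqrt D$. If $|z_D|<1$, then some $j$ satisfies $|z_j|<1$ and $|\partial_jF(z)|>1$.*

Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $u_1,\dots,u_D$. With $R=240\sqrt D$, define

$$
\omega(x)=\sqrt{1+\|x\|^2/R^2},\qquad \rho(x)=x/\omega(x),\qquad z(x)=U^\top\rho(x),
$$

$$
\psi_j(x)=\varphi_j(z(x)),\qquad h(x)=\sum_{j=1}^D\psi_j(x)+\frac{\|x\|^2}{10}.
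$$

We have $\|\rho\|\le R$. The Jacobian of $\rho$ is $(I-\rho\rho^\top/R^2)/\omega$. It has norm at most $1$, and differentiating shows that it is $3/R$-Lipschitz. The next lemma follows the argument of Carmon et al.

**Lemma B.2.** *If $|z_D(x)|<1$, then $\|\nabla h(x)\|\ge\frac12$.*

*Proof.* If $\|x\|\ge R/2$, then $\|\nabla h(x)\|\ge R/10-23\sqrt D\ge1$. Otherwise $\omega\le\sqrt5/2$ and $\|\rho\|\le R/2$. For the index $j$ given by Lemma B.1,

$$
\langle u_j,\nabla h(x)\rangle=\frac1\omega\Big(\partial_jF-\frac{z_j\langle\rho,U\nabla F\rangle}{R^2}\Big)+\frac{\omega z_j}5 .
$$

This has absolute value at least $\frac2{\sqrt5}(1-\frac1{20})-\frac{\sqrt5}{10}>\frac12$. $\square$

Slow clients *own* the odd links, and the other clients own the even links:

$$
h_i(x)=\frac{\|x\|^2}{10}+
\begin{cases}\theta^{-1}\sum_{j\text{ odd}}\psi_j(x),&i\le k,\\[2pt]
(1-\theta)^{-1}\sum_{j\text{ even}}\psi_j(x),&i>k.\end{cases}
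$$

The $h_i$ average to $h$. Links of equal parity involve disjoint coordinates of $z$. Their sum therefore has gradient $O(\sqrt D)$ and Hessian $O(1)$ as a function of $z$, and it remains $O(1)$-smooth after composition with $z(x)$. So there is a universal constant $\ell$ such that every $h_i$ is $\ell/\theta$-smooth and $\|\nabla\psi_j\|\le\ell$. Set

$$
f_i(x)=\frac{\Delta}{12D}\,h_i(x/b),\qquad b^2=\frac{\ell\Delta}{12\theta DL}.
$$

Assumptions 1 and 2 hold, and $\nabla f_i(x)=\nu\nabla h_i(x/b)$ with $\nu^2=\theta L\Delta/(12\ell D)$. Moreover,

$$\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\lesssim\frac{\nu^2D}{\theta}\lesssim L\Delta,$$

which proves the claim about dissimilarity. From now on we describe points in the rescaled variable $x/b$.

**The oracle.** Let $\iota(x)=\max\{j\ge0:|z_j(x)|>\frac12\}$. Then $\nabla\psi_j(x)=0$ for $j\ge\iota(x)+2$. The oracle of client $i$ returns $\nu\nabla h_i(x)$, written as a sum over the quadratic term and the owned links $j\le\iota(x)+1$, with one change. The term of link $\iota(x)+1$, if present, is multiplied by $\xi/p_i$, where $\xi$ is a fresh Bernoulli$(p_i)$ coin. We take $p_i=1$ for $i>k$. For slow clients we take

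$$
p_i=p=\min\Big\{1,\frac{\ell L\Delta}{12\theta D\sigma^2}\Big\},
$$

with $p=1$ if $\sigma=0$. This oracle is unbiased, and its variance is at most $\nu^2\theta^{-2}\ell^2(1-p)/p\le\sigma^2$.

### B.2 Upper Bounding Progress

Give every node a *level*, initially $0$. An oracle call raises a client's level from $\lambda<D$ to $\lambda+1$ if the client owns link $\lambda+1$ and the coin equals $1$. In each round, the server and the polled clients all take the maximum of their levels.

Attach a coin to every available call, and count unused calls as made. The levels then depend only on the polling sets, progress counts and coins. Let $\lambda_t$ be the server's level after round $t$.

**Lemma B.3.** *If $\mathbb E\lambda_T\le D/2$ and $d$ is large enough, then for every protocol some $U$ gives $\mathbb E\|\nabla f(\widehat x)\|^2\ge\nu^2/16$.*

*Proof.* Fix the polling sets, progress counts, coins and the protocol's own randomness. Consider a modified run in which a query made at level $\lambda$ is answered with $\iota(x)$ replaced by $\max\{0\le j\le\lambda:|z_j(x)|>\frac12\}$.

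Such an answer involves no link beyond $\lambda+1$. It involves link $\lambda+1$ only if the call raises the level. Since $\psi_j$ depends on $U$ only through $u_{j-1}$ and $u_j$, induction shows that everything seen by a node of level $\lambda$ is a function of $u_1,\dots,u_\lambda$.

Let $x$ be a query or the final output of the modified run, produced at level $\lambda$, and let $j>\lambda$. Given $u_1,\dots,u_\lambda$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension $d-\lambda$. By Markov's inequality,

$$\Pr\big[|z_j(x)|>\tfrac12\big]\le\frac{4R^2}{d-D}.$$

At most $sKT+1$ points are relevant to the output. So for large $d$, none of these events occurs with probability at least $3/4$. In that case the modified answers equal the true answers, and the two runs coincide.

Also $\Pr[\lambda_T<D]\ge1/2$. Thus, with probability at least $1/4$, the true output has $|z_D|\le\frac12$. Lemma B.2 then gives $\|\nabla f(\widehat x)\|^2\ge\nu^2/4$. The claimed bound holds on average over $U$, hence for some $U$. $\square$

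**Lemma B.4.** *With $q=\min\{1,pH_k\}$,*

$$
\mathbb E\lambda_T\le\min\Big\{T,\ \ 2Ts\theta q,\ \ 2+4Ts\sqrt{\theta q/n}\Big\}.
$$

*Proof.* No client owns two consecutive links. A client that leaves at round $u$ with level $\lambda_u$ therefore returns with level at most $\lambda_u+1$. Hence $\lambda_t\le\lambda_{t-1}+1$, which gives the first bound. Also $\lambda_T\le2N$, where $N$ is the number of odd levels that the server reaches.

Call a pair $(i,t)$ *lucky* if $i$ is slow, $i\in S_t$, and one of its $\mathcal H_{i,t}$ coins equals $1$. Given the polling sets, a polled slow client is lucky with probability at most $q$.

Let $t_j$ be the round in which the server reaches level $j$, with $t_0=0$. For odd $j$, there must be a lucky pair $(i,t_j)$ whose trip began at some time $u\ge t_{j-1}$. Therefore $\mathbb EN\le Tkq/m=Ts\theta q$, which gives the second bound.

The intervals $(u,t_j]$ for different odd $j$ are disjoint. So for any real $w>0$, at most $T/w$ of them are longer than $w$. For $j\ge3$, the time $u\ge1$ is an actual contact. The expected number of lucky pairs with an actual contact at most $w$ rounds earlier is at most $Tk\cdot\frac qm\cdot\frac wm$. Thus

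$$
\mathbb EN\le1+\frac Tw+\frac{Tkqw}{m^2}.
$$

Taking $w=m/\sqrt{kq}$ gives the third bound. $\square$

### B.3 Proof of Theorem 3.2

Let $\varepsilon$ be any nonzero number among $\alpha_k$, $\beta_k$ and $\max\{1,\sqrt n/s\}L\Delta/T$. The condition on $T$, together with $\beta_k^3=\alpha_k^2\cdot nL\Delta/(sT)$, implies $\varepsilon\le L\Delta$. Set $D=\lceil CL\Delta/\varepsilon\rceil$ for a large universal constant $C$.

When $\sigma>0$, we have $\theta q\le\ell L\Delta H_k/(12D\sigma^2)$. We always have $\theta q\le1$. For the three choices of $\varepsilon$, Lemma B.4 therefore bounds $\mathbb E\lambda_T$ by

$$
\frac{\ell}{6D}\Big(\frac{L\Delta}{\varepsilon}\Big)^2,\qquad
2+4\sqrt{\frac{\ell}{12D}\Big(\frac{L\Delta}{\varepsilon}\Big)^3},\qquad
2+\frac{4L\Delta}{\varepsilon},
$$

respectively. Each is at most $D/2$ once $C$ is large. Lemma B.3 then gives an instance with

$$
\mathbb E\|\nabla f(\widehat x)\|^2\ge\frac{\theta L\Delta}{192\,\ell D}\gtrsim\frac kn\,\varepsilon .
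$$

The third choice, with $k=k_0:=\lfloor n/2\rfloor\ge n/3$, gives the last term of the theorem. The first two choices give the terms with $k\le n/2$. For $k>n/2$, monotonicity of $\alpha_k+\beta_k$ gives

$$\frac kn(\alpha_k+\beta_k)\le3\,\frac{k_0}n(\alpha_{k_0}+\beta_{k_0}).$$

Taking the hardest of these finitely many instances proves the theorem. $\square$
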